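# Bounded-Gap Active Anomaly Detection in Homogeneous Processes with Switching Latency up to $\alpha^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A known number $L$ of $M$ processes are abnormal, and each of them accrues cost until it is declared. One process is probed at a time, a switch lasts as long as $s$ observations, and the error probabilities must not exceed $\alpha$. The distributions are known, their log-likelihood ratios have finite variance, and the prior charges every set of $L$ processes. For homogeneous processes, Qin, Feng, Yang and Hu gave a policy that is asymptotically optimal when $s=o(\log(1/\alpha))$ and within a constant factor of optimal when $s$ is of order $\log(1/\alpha)$. For fixed $M$ and homogeneous processes, we determine the minimal expected cumulative cost up to an additive constant, uniformly over $0\le s\le\alpha^{-1/2}$, and give a deterministic policy that attains it to that accuracy. The minimum is described by a finite recursion in which every visited process carries about $\log s$ units of evidence. With process-dependent costs and distributions, the gap stays bounded on the part of this range where $s$ is at least a fixed multiple of $\log(1/\alpha)$, and is $O(\log\log(1/\alpha))$ on the rest.

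**Keywords:** anomaly detection; sequential testing; switching latency; cumulative cost

## 1. Introduction

Suppose that a fixed number of processes in a system have failed, and that each failure causes a steady loss until it is identified. An inspector draws noisy samples from one process at a time and loses time whenever it moves. It must decide where to sample, when to leave and when to declare, so that the total expected loss is small and wrong declarations are rare.

For example, a mobile unit may be inspecting pipelines, some of which leak. A leak can be established by measuring the pipeline itself, or by ruling out all the sound pipelines. When travel is slow, the better route depends on what the first inspections reveal. Even a pipeline that is passed over deserves a careful look, because a mistake means a second journey.

### 1.1. Related Work

The problem was formulated by Qin, Feng, Yang and Hu [1], within the sequential testing framework of Wald [2] and Chernoff [3]. Their DMSC policy chooses one of the two routes in advance. Its cost divided by the minimum tends to one if the latency is negligible compared with $\log(1/\alpha)$, and stays bounded if the two are comparable.

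Without switching costs, Cohen and Zhao obtained first-order optimal policies for the detection time [4] and for the cumulative cost [5]. Xing and Fellouris [6] recently obtained first-order optimality for all successive declaration times. Their policy first screens each stream against an intermediate threshold. Liu and Song [7] study second-order terms when all streams are observed together.

Switching costs were added to problems with one terminal decision by Vaidhiyan and Sundaresan [8], Chen et al. [9], and Lambez and Cohen [10]. These results are of first order, and switching does not affect the leading term. Ubl, Robinson and Hale [11] search infinitely many streams for one anomaly. Using Brownian approximations, they tune the threshold for leaving a stream to the switching cost. Table 1 compares the closest guarantees.

**Table 1.** Guarantees for a fixed number of processes as the error level vanishes.

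| Work | Objective | Switching cost, in observations | Guarantee |
|---|---|---|---|
| [5,6] | Cumulative cost; declaration times | None | Ratio tends to 1 |
| [9,10] | Bayes risk of one decision | $O(1)$ | Ratio tends to 1 |
| [1] | Cumulative cost, homogeneous | $o(\log(1/\alpha))$ | Ratio tends to 1 |
| [1] | Cumulative cost, homogeneous | Order $\log(1/\alpha)$ | Ratio bounded |
| Theorem 1 | Cumulative cost, homogeneous | At most $\alpha^{-1/2}$ | Difference bounded |

### 1.2. Contributions

Under the assumptions of Section 2.1, we prove the following.

- For homogeneous processes and $s\le\alpha^{-1/2}$, the minimal cost equals the value of a finite planning problem up to a constant, and an explicit policy attains this accuracy (Theorem 1). This strengthens both theorems of [1].
- The policy handles unequal costs, which [1] left open, and unequal distributions (Theorem 2). For $M\ge3$ it is first-order optimal uniformly over all $s\ge0$.
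- We expand the minimal cost up to $O(1)$ when $s$ is proportional to $\log(1/\alpha)$. The expansion has a closed form for homogeneous processes with a uniform prior and equal, small enough latencies, provided the two routes do not tie.
- DMSC is not first-order optimal when $s$ is proportional to $\log(1/\alpha)$.

The two routes come from [1,4]. Screening thresholds appear in [6,11], and repeated short tests in [12]. We also use threshold rounding, as for bipartite vertex covers (see [13]), and maximal coupling [14]. The main new step is a lower bound which shows that every nearly optimal policy must pay for screening to level $\log s$.

### 1.3. Organization

Section 2 gives the model. Section 3 presents the policy and its guarantees. Section 4 compares it with DMSC, and Section 5 concludes. The proofs are in Appendix A.

## 2. System Model and Problem Formulation

### 2.1. System Model

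Fix $1\le L<M$ and put $N=M-L$. The set $A$ of abnormal processes has $L$ elements. Its prior $\pi$ gives positive probability to every such set.

Given $A$, all observations are independent. Those of process $m$ have density $g_m$ if $m\in A$ and $f_m$ otherwise, on a standard Borel space. The two laws are known, distinct and mutually absolutely continuous, and $\log(g_m/f_m)$ has a finite second moment under each.

An observation takes one time unit. Moving from process $i$ to process $m$ takes $s\rho(i,m)$, where $s\ge0$. We assume $\rho(i,i)=0$, $\rho(i,m)>0$ for $i\ne m$, and
$$\rho(i,j)<\rho(i,m)+\rho(m,j)\qquad(m\notin\{i,j\}).\tag{1}$$
The first probe is free, which we write as $\rho(\varnothing,m)=0$.

A policy $\Gamma$, possibly randomized, chooses its probes and declarations from past data. It declares process $m$ abnormal ($\delta_m=1$) or normal ($\delta_m=0$) after $k_m$ observations in total. The declaration time $\tau_m$ is $k_m$ plus the latency spent before the $k_m$-th observation. For given $c_m>0$, the cost is
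$$C(\Gamma)=E\sum_{m\in A}c_m\tau_m .$$
For $0<\alpha\le1/2$, let $C^*$ be the infimum of $C(\Gamma)$ subject to
$$P(\delta_m=1\mid m\notin A)\le\alpha,\qquad P(\delta_m=0\mid m\in A)\le\alpha\qquad\text{for all }m.\tag{2}$$

The model is *homogeneous* if $(c_m,f_m,g_m)=(c,f,g)$ for all $m$. The setting of [1] is homogeneous with $\rho(i,m)=1$ for $i\ne m$. We call this setting *standard* when $\pi$ is also uniform.

### 2.2. Notations

Write $P_A$ and $E_A$ for probability and expectation given $A$. Put $D_m^1=D(g_m\|f_m)$ and $D_m^0=D(f_m\|g_m)$, and let $D_m^A$ be $D_m^1$ if $m\in A$ and $D_m^0$ otherwise. We drop the subscript in the homogeneous model.

Let $S_m(k)$ be the sum of $\log(g_m/f_m)$ over those of the first $k$ observations that come from $m$. Put $X_m=S_m$ for $m\in A$ and $X_m=-S_m$ for $m\notin A$. Set
$$B=\log(M^2/\alpha).$$
This differs from the threshold in [1] by a bounded amount. The letters $K$ and $\varepsilon$ denote positive constants that may change from line to line. They depend on the model, but not on $\alpha$, $s$ or the parameter $h$ below.

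We use three classical facts under $P_A$.

- **(F1) Ville's inequality.** The process $e^{-X_m}$ is a nonnegative martingale. So, from any stopping time, $X_m$ ever falls by $y$ or more with conditional probability at most $e^{-y}$. Likewise, for $m\notin A$ and $j\in A$, $S_m-S_j$ ever reaches $y$ with probability at most $e^{-y}$.
- **(F2) Wald's identity [2].** Between integrable stopping times, the conditional mean change of $X_m$ is $D_m^A$ times the conditional mean number of observations of $m$.
- **(F3) Lorden's inequality [15].** For a random walk with increments $\xi$ and $E\xi>0$, the mean overshoot at the first passage of any nonnegative level is at most $E(\xi^+)^2/E\xi$.

## 3. The PSC Policy

### 3.1. The PSC Policy

The planned screening and certification (PSC) policy follows the solution of a noiseless problem for as long as the data allow.

**The planning problem.** Fix $0<h\le B/2$ and the grid $G=\{0,h,B-h,B\}$. A state consists of a vector $z$ with all $|z_m|\in G$, and the current position $i$. We call $|z_m|$ the *level* of $m$.

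The vector $z$ is *consistent* with $A$ if its positive coordinates lie in $A$ and its negative ones lie outside $A$. Process $m$ is *certified* if $|z_m|\ge B-h$. It is *cleared* if $z_m-z_{(L+1)}\ge B$, where $z_{(L+1)}$ is the $(L+1)$-th largest coordinate. For $z$ consistent with $A$, being cleared means
$$m\in A\quad\text{and}\quad |z_m|+|z_j|\ge B\ \text{ for every }j\notin A.\tag{3}$$

A *move* picks an uncleared $m$ with $|z_m|<B$ and reveals its type. It raises the level of $m$ to the next grid point $y_m$, with sign $+$ if $m\in A$ and $-$ otherwise. Call the new vector $z^{m,A}$.

Let $w_A(z)$ be the sum of $c_j$ over the uncleared $j\in A$. Put $W(z,i)=0$ when $L$ processes are cleared, and otherwise
$$W(z,i)=\min_m E\left[w_A(z)\Big(s\rho(i,m)+\frac{y_m-|z_m|}{D_m^A}\Big)+W(z^{m,A},m)\;\Big|\;z\text{ is consistent with }A\right].\tag{4}$$
Define $W_h=W(0,\varnothing)$.

A *plan* is a deterministic rule for choosing moves from the history. It makes at most $3M$ moves, so (4) gives the least expected cost of any plan. Clearly $W_h\le K(B+s)$.

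The number of states is bounded independently of $\alpha$ and $s$. In the standard model, only $z_i$ and the number of coordinates taking each value matter, which leaves $O(L^3N^3)$ states.

**Algorithm 1: PSC($h$).**

*Planning phase.* Start from $z=0$. At each state, take a minimizer $m$ in (4), with ties broken by a fixed rule.

1. If $z_m=0$, probe $m$ until $|S_m|\ge h$ and set $z_m=h\operatorname{sign}(S_m)$. The move fails if the new vector is consistent with no set of size $L$.
2. If $z_m\ne0$, probe $m$ while $0<\operatorname{sign}(z_m)S_m<y_m$. The move fails if it ends with $\operatorname{sign}(z_m)S_m\le0$. Otherwise raise the level to $y_m$.
3. After a successful move, declare the newly cleared processes abnormal. When $L$ are cleared, declare the rest normal and stop.
4. After a failed move, keep the previous $z$ and enter recovery.

*Recovery phase.* A process is *closed* if it has been declared or $|S_m|\ge B$. Throughout this phase, any undeclared process with $S_m\ge B$ is declared abnormal. Stop once $L$ processes have been declared abnormal, and declare the rest normal. Also stop once $N$ processes have $S_m\le-B$; the undeclared ones among them are declared normal, and the other undeclared processes abnormal.

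5. Probe each certified process until it is closed.
6. Let $n_1$ and $n_0$ count the certified positive and negative coordinates of $z$, and put $l=L-n_1$ and $n=N-n_0$. In the homogeneous model, set $\chi=+1$ if $(l+1)/(2D^1)\le n/D^0$, and $\chi=-1$ if not. In other models set $\chi=+1$.
7. Cycle through the processes that are not closed, giving each a *trial*. A trial probes $m$ until it is closed or $\chi S_m$ is at least $1$ below its value at the start of the trial.

### 3.2. Example

Take the standard model with $M=4$, $L=2$, $c=1$ and $3D^0=4D^1$. Suppose $h\ll s\ll B$, and ignore terms of order $h$. Certifying the abnormal processes costs $3B/D^1$. Certifying the normal ones costs the same amount, $4B/D^0$. Latency therefore decides the route.

If the first process is abnormal, the plan certifies it and searches for the other one, at a mean latency cost of $2s$.

If the first process is normal, certifying it leads to a mean latency cost of $4s$. It is better to leave it at level $h$ and screen a second process, at cost $2s$. With probability $2/3$ the second is abnormal, and the remaining search costs $3s/2$. Otherwise the plan certifies the second process and returns to certify the first, at cost $2s$. The total is $11s/3<4s$. So the route depends on the data, and a return visit can pay.

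### 3.3. Performance Analysis

Put
$$h=\min\{\log(2+s),\,B/2\},\qquad h'=\min\{\log(2+s+B),\,B/2\}.$$

**Theorem 1** (Bounded Gap). *In the homogeneous model, for all $0<\alpha\le1/2$ and $s\ge0$, PSC($h$) satisfies (2) and*
$$W_h-K(1+s\sqrt\alpha)\;\le\;C^*\;\le\;C(\mathrm{PSC}(h))\;\le\;W_h+K(1+s\sqrt\alpha).$$
*In particular, the three quantities $W_h$, $C^*$ and $C(\mathrm{PSC}(h))$ differ by $O(1)$, uniformly over $0\le s\le\alpha^{-1/2}$.*

**Theorem 2** (Heterogeneous Processes). *In the general model of Section 2.1, PSC($h'$) satisfies (2) and*
$$W_h-K(1+s\sqrt\alpha)\le C^*\le C(\mathrm{PSC}(h'))\le W_h+K\Big(1+s\sqrt\alpha+\log\Big(1+\frac{B}{2+s}\Big)\Big).$$
*The gap is thus bounded over $\theta B\le s\le\alpha^{-1/2}$ for each fixed $\theta>0$. If $M\ge3$, then $C(\mathrm{PSC}(h'))/C^*\to1$ as $\alpha\to0$, uniformly over all $s\ge0$.*

**Proof.** For the lower bound, Appendix A.1 runs an arbitrary policy under all sets $A$ at once and rounds the result to a plan. If screening is too short, a visit sometimes yields the same data under both types. Deleting that visit saves a switch, and this saving outweighs the time gained by short screening. Appendix A.2 bounds the cost of PSC, and Appendix A.3 combines the bounds. □

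#### 3.3.1. Small Latency

**Corollary 1.** *In the standard model, suppose $(L+1)/(2D^1)\ne N/D^0$. There is $\theta_0>0$ such that the following holds uniformly over $0\le s\le\theta_0B$.*

*Case I. If $(L+1)/(2D^1)<N/D^0$, then*
$$\frac{C^*}{c}=\frac{L(L+1)B}{2D^1}+\frac{L(M-1)}2s+\left[\frac{LN}{2D^0}-\frac{L(M+1)}{(N+1)(N+2)D^1}\right]\log(2+s)+O(1).$$

*Case II. If $(L+1)/(2D^1)>N/D^0$, then*
$$\frac{C^*}{c}=\frac{LNB}{D^0}+\frac{L(MN-1)}{N+1}s+\left[\frac{L^2N}{(N+1)D^1}-\frac1{D^0}\Big(\frac{LN}{L+1}+\frac{L^2}{M}-\frac{L}{N+1}\Big)\right]\log(2+s)+O(1).$$

#### 3.3.2. Latency Comparable to the Threshold

When $h<B/2$, condition (3) depends only on the ranks of the levels in $G$. The finite set of plans is then independent of $B$, $s$ and $h$. Each plan has expected cost $\beta B+\sigma s+\eta h$, with fixed coefficients. Let $v(\theta)$ be the minimum of $\beta+\sigma\theta$ over plans, and let $\kappa(\theta)$ be the least $\eta$ among the minimizers.

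**Corollary 2.** *In the general model, fix $\theta>0$ and let $s=\theta B$. As $\alpha\to0$,*
$$C^*=v(\theta)B+\kappa(\theta)\log B+O(1).$$
*The function $v$ is concave and piecewise linear.*

Both corollaries are proved in Appendix A.4.

## 4. Comparison with the DMSC Policy

DMSC always probes the undeclared process with the largest $S_m$, or always the one with the smallest. It declares that process when $S_m$ reaches $\log((1-\alpha)/\alpha)$, or the negative of this value, respectively.

**Proposition 1.** *In the setting of [1], for $\alpha\le1/4$,*
$$C(\mathrm{DMSC})-C^*\ge\varepsilon s-K(1+s\sqrt\alpha).$$
*If $s=\theta B$ with $\theta>0$ fixed, then $\liminf_{\alpha\to0}C(\mathrm{DMSC})/C^*>1$.*

The proof is in Appendix A.4. The proposition shows that a different policy is needed to improve the order-optimality in [1].

The lower bound of [1] is not attained either. For the size simulated there, $M=5$ and $L=2$, take $c=1$ and a uniform prior. Corollary 1 gives the following values, up to $O(1)$, for $s\le\theta_0B$.

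| | Lower bound in [1] | Minimal cost |
|---|---|---|
| Case I | $3B/D^1+s$ | $3B/D^1+4s+(3/D^0-0.6/D^1)\log(2+s)$ |
| Case II | $6B/D^0+4s$ | $6B/D^0+7s+(3/D^1-2.3/D^0)\log(2+s)$ |

## 5. Conclusions

For homogeneous processes and $s\le\alpha^{-1/2}$, four evidence levels suffice to describe the minimal cumulative cost up to a constant. The screening level, of order $\log s$, is what makes this accuracy possible.

The constants depend on $M$, and outside the standard model the recursion may have exponentially many states. For heterogeneous processes with $s=o(B)$, we have proved only a logarithmic gap. Closing it, and allowing an unknown number of anomalies, are left open.

## Appendix A. Proofs of the Theorems

### Appendix A.1. The Lower Bound on the Expected Cumulative Cost

A *schedule* assigns to each $A$ a finite list of steps $(m_k,\Delta_k)$ with $\Delta_k\ge0$. It also assigns to each $m\in A$ an index $k_m\ge0$ in that list. The level $x_j(k)$ is the sum of the increments given to $j$ in the first $k$ steps. With $m_0=\varnothing$, the cost is
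$$Z=\sum_A\pi(A)\sum_{m\in A}c_m\sum_{k\le k_m}\Big(s\rho(m_{k-1},m_k)+\frac{\Delta_k}{D^A_{m_k}}\Big).$$

Two sets *agree* on a process if they give it the same type. A schedule is *causal* if the following holds whenever $A$ and $A'$ agree on the processes in the first $k-1$ steps for $A$. Either both lists end there or they have the same $m_k$, and if the sets also agree on $m_k$, the lists have the same $\Delta_k$. No causality is required of the indices $k_m$.

A *visit* is a maximal block of consecutive steps at one process. It is *informative* if it is the first visit to that process, and fewer than $L$ abnormal and fewer than $N$ normal processes were visited earlier. Both types are then possible.

**Lemma A1.** *Let $0<h\le B/2$, $0\le u<B$ and $u'\ge0$. Suppose a causal schedule satisfies:*

*(a) $x_m(k_m)+x_j(k_m)\ge B-u$ for all $A$, $m\in A$ and $j\notin A$;*

*(b) each informative visit ends with the visited process at level at least $h-u'$.*

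*Then $Z\ge W_h-K(u+u')$.*

**Proof.** Add $u+u'$ to the first step at each process. This preserves causality and costs at most $K(u+u')$. Since $u<B$, at least one of the two processes in (a) has been visited by step $k_m$. So (a) and (b) now hold with $u=u'=0$. Cap all levels at $B$, which preserves both conditions and does not raise the cost.

Let $U$ be uniform on $(0,1)$. For $x$ between adjacent grid points $y<y'$, put $r^1(x)=y'$ if $x-y\ge U(y'-y)$, and $r^1(x)=y$ otherwise. Put $r^0(x)=B-r^1(B-x)$. Since $G$ is symmetric, both maps take values in $G$. They are nondecreasing, fix $G$, and have mean $x$. Moreover,
$$x+x'\ge B\quad\Longrightarrow\quad r^1(x)+r^0(x')\ge r^1(B-x')+r^0(x')=B.$$
Apply $r^1$ to the levels of abnormal processes and $r^0$ to those of normal ones. Causality, (a) and (b) are preserved. The cost is affine in the levels, so its mean is unchanged. Fix a value of $U$ for which it does not increase.

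Now execute the list as a plan. Split positive increments into moves, and omit zero increments and moves on cleared processes. By (3), the level of a cleared process does not affect the clearing of any other.

We check by induction that the planner knows the types of all processes listed so far, and hence knows the next process. At a visit that is not informative, the type is known from an earlier visit or by counting. At an informative visit the process is uncleared, because an unvisited process can be cleared only after all normal processes have been visited. By (b), this visit contains the move from $0$ to $h$ under either type, and that move reveals the type.

By (a), each $m\in A$ is cleared by step $k_m$. By (1), omitting steps does not increase latency. The plan therefore costs no more than the rounded schedule, and it costs at least $W_h$. □

Let $\lambda=2M/\min_A\pi(A)$. Any policy satisfying (2) has
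$$P_A(\text{some declaration is wrong})\le\lambda\alpha\qquad\text{for all }A.\tag{A1}$$

**Lemma A2.** *Let $h=\min\{\log(2+s),B/2\}$. Every policy satisfying (A1) has $C(\Gamma)\ge W_h-K(1+s\sqrt\alpha)$.*

**Proof.** Assume $C(\Gamma)<\infty$. Choose $T\ge2$ so that, under each $A$, all abnormal processes are declared within $T$ observations with probability at least $1-\alpha$. Stop after $T$ observations and declare the remaining processes normal. The cost does not increase, and (A1) holds with $\lambda+1$ in place of $\lambda$.

*Step 1: Coupling the runs.* The *record* of a visit is the sequence of observations taken until the policy leaves or stops. Given the history before the visit, including the policy's random seed, let $Q^0$ and $Q^1$ be the laws of the record under the two types. Then $dQ^1/dQ^0$ is the exponential of the log-likelihood ratio of the record.

Couple these laws maximally: put the measure $Q^0\wedge Q^1$ on the diagonal and couple the residual parts independently. This coupling is a probability kernel of the history. Any kernel into a Borel space can be realized as a measurable function of its argument and one uniform variable [16, Lemma 3.22].

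Take a common seed and independent uniforms $U_1,U_2,\dots$. For each $A$, generate the pair of records for the $t$-th visit from the history and $U_t$, and use the record of the true type. The run for $A$ has law $P_A$. Two runs coincide for as long as their records do.

Call an informative visit *blind* if its two records are equal. Let $p$ be the probability that some run has a blind visit.

*Step 2: A random schedule.* Give each run one step per observation, and keep its declaration indices $k_m$. Cut the run at every declaration, and at the start and end of the first two visits to each process. This gives at most $5M+1$ phases.

For each phase and each process $j$ probed in it, let $\xi$ be the change of $X_j$ over the phase. Assign the increment $\xi^+$ to the first step at $j$ in the phase, and zero to its other steps there. Then $x_j(k)\ge X_j(k)$ at every cut.

A new process can appear only at the first step of a phase. So the whole phase is determined by the seed, the uniforms and the types of the processes seen up to that step. The schedule is therefore causal for every value of the seed and the uniforms.

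Phases begin and end at stopping times, and whether a phase precedes $k_m$ is known when it begins. By (F1), each $\xi^-$ has conditional mean at most $1$. Applying (F2) to the at most $M(5M+1)$ changes gives
$$EZ\le C(\Gamma)+K.\tag{A2}$$

*Step 3: Three error terms.* Put $u=B$ if some run makes a wrong declaration. Otherwise let $u$ be the maximum of
$$\min\{B,\ (B-X_m(k_m)-X_j(k_m))^+\}$$
over all $A$, $m\in A$ and $j\notin A$. If $A'=A\setminus\{m\}\cup\{j\}$, the likelihood ratio of $P_A$ to $P_{A'}$ is $e^{S_m-S_j}$. Hence
$$P_A\big(\delta_m=1,\ S_m(k_m)-S_j(k_m)\le B-y\big)\le e^{B-y}P_{A'}(\delta_m=1)\le Ke^{-y}.$$
It follows that $P(u\ge y)\le Ke^{-y}$ for $y\ge0$.

Next, let $\zeta$ be the largest absolute partial log-likelihood ratio within any blind visit of any run, or $0$ if there is no such visit. A blind record is a sample from both $Q^0$ and $Q^1$. Applying (F1) under each law gives $P(\zeta\ge y)\le Ke^{-y}$.

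Finally, fix $A$ and $m$. Let $I$ be the event that the run for $A$ makes an informative visit to $m$, and let $\xi$ be the change of $X_m$ in that visit. For $y\ge0$, the true law of the record is at most $e^y(Q^0\wedge Q^1)$ on $\{\xi\le y\}$. Thus $P(I,\ \xi\le y)\le e^yp$. For any $y_0\ge0$,
$$E\big[(h-\xi^+)^+1_I\big]\le\int_0^h\min\{1,e^yp\}\,dy\le y_0+e^{h-y_0}p.$$
Let $u'$ be the sum of the variables $(h-\xi^+)^+1_I$ over $A$ and $m$. Then
$$Eu'\le K\big(y_0+e^{-y_0}(2+s)p\big).\tag{A3}$$

*Step 4: Pathwise bounds.* Suppose first that $u+\zeta<B$ and no run has a blind visit. Lemma A1 gives
$$Z\ge W_h-K(u+u').\tag{A4}$$

Suppose next that $u+\zeta<B$ and some run has a blind visit $V$, to process $m$. Let $\mathcal C$ be the class of sets that agree with that run's set on the processes visited before $V$. All runs in $\mathcal C$ coincide through the end of $V$, and both types of $m$ occur in $\mathcal C$. No run errs, because $u<B$. So $m$ is still undeclared at the end of $V$, and another visit follows.

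Delete the steps of $V$ from every list in $\mathcal C$. Replace each declaration index by that of the last surviving step at or before it, or by $0$ if there is none.

The new schedule is causal. Membership in $\mathcal C$ is determined before $V$, and the process visited after $V$ is common to all of $\mathcal C$. Later records do not depend on the type of $m$ until its second visit. That visit starts a new phase, so no earlier surviving increment depends on this type either.

By (1), deletion increases no term of the cost. For a set in $\mathcal C$ that contains $m$, it shortens the latency before $m$ is declared by at least $\varepsilon s$. So it saves at least $\varepsilon s$ in $Z$.

At each declaration, the new level of $m$ is at least $X_m-\zeta$, and the other levels are unchanged. Lemma A1 applies with $u+\zeta$ in (a) and $h$ in place of $u'$ in (b). Therefore
$$Z\ge W_h+\varepsilon s-K(u+\zeta+h).\tag{A5}$$

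The remaining event $\{u+\zeta\ge B\}$ has probability at most $Ke^{-B/2}$. On it, $Z\ge0\ge W_h+\varepsilon s-K(B+s)$.

*Step 5: Averaging.* Since $Eu+E\zeta\le K$, the bounds (A2)–(A5) give
$$C(\Gamma)\ge W_h+\big(\varepsilon s-Kh-Ke^{-y_0}(2+s)\big)p-K\big(1+y_0+(B+s)e^{-B/2}\big).$$
Choose the constant $y_0$ so that $Ke^{-y_0}\le\varepsilon/4$. As $h\le\log(2+s)$, the term $Kh$ is at most $\varepsilon s/4$ plus a constant. We conclude that
$$C(\Gamma)\ge W_h+\tfrac{\varepsilon}{2}\,sp-K(1+s\sqrt\alpha).\tag{A6}$$
□

### Appendix A.2. The Expected Cumulative Cost of the PSC Policy

For $z$ consistent with $A$, put $\Sigma_A(z)=\sum_j|z_j|/D_j^A$. Let $z^{(m)}$ be the state at which the optimal plan clears $m$ when the true set is $A$. The cost of that path is $R_A+\Lambda_A$, where
$$R_A=\sum_{m\in A}c_m\Sigma_A(z^{(m)})$$
and $\Lambda_A$ is the latency cost. Thus $W_h=\sum_A\pi(A)(R_A+\Lambda_A)$.

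**Lemma A3.** *For any $0<h\le B/2$, PSC($h$) satisfies (2) and*
$$C(\mathrm{PSC}(h))\le W_h+K\big(1+(B+s)e^{-h}\big).$$

**Proof.** Fix $A$, and give each process its own infinite stream of observations.

*Termination.* A process is probed only while $|S_m|<B$, so the total sample size has finite mean. If all processes are closed, one of the two stopping conditions of recovery holds. Hence the policy terminates.

*Errors.* Let $F$ be the event that some $X_m$ reaches $-B$, or that $S_m-S_j$ reaches $B$ for some $m\notin A$ and $j\in A$. By (F1),
$$P_A(F)\le(M+LN)e^{-B}\le\alpha.$$

After each successful move, $\operatorname{sign}(z_j)S_j\ge|z_j|$ for visited $j$, and $S_j=0$ for the others. Suppose $m$ is cleared at a vector consistent with $\hat A$. Then $m\in\hat A$, and $S_m-S_j\ge B$ for all $j\notin\hat A$. If $m\notin A$, one such $j$ lies in $A$, and $F$ occurs. The declarations made in recovery are also correct outside $F$. This proves (2).

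*Recovery.* Let $H$ be the event that recovery is entered. It requires some $X_m$ to reach $-h$, or to return to $(-\infty,0]$ after reaching $h$. So $P_A(H)\le2Me^{-h}$. Outside $H\cup F$, the final vector is consistent with $A$, and the run follows the plan for $A$.

Let $\nu$ be the number of trials. Call $m$ a *target* if $\chi S_m=X_m$. A trial on a target fails to close it with conditional probability at most $1/e$. The mean number of trials on targets is therefore at most $2MP_A(H)$.

Outside $F$, some target remains unclosed while the policy runs, so any $M$ consecutive trials include a trial on a target. Also $\nu\le M(2B+1)$ always, because a trial that does not close $m$ lowers $\chi S_m$ by at least $1$. Hence
$$E_A\nu\le K(e^{-h}+Be^{-B})\le Ke^{-h}.\tag{A7}$$

*Cost.* By (F2), the cost under $P_A$ equals $E_A(R+\Lambda)$, where $\Lambda$ is the latency cost and
$$R=\sum_{m\in A}c_m\sum_j\frac{X_j(k_m)}{D_j^A}.$$

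Let $\Xi$ be the sum of the first-passage overshoots of the $M$ walks $X_j$ over the positive grid points. By (F3), $E_A\Xi\le K$. For a positive grid point $y$,
$$X_j\le y+\Xi\quad\text{if every observation of $j$ so far was taken while }X_j<y.\tag{A8}$$
In particular $X_j\le B+\Xi$ always, and $X_j\le|z_j|+\Xi$ along a correctly followed plan. Consequently
$$R\le R_A+K\Xi+KB\,1_{H\cup F},\qquad \Lambda\le\Lambda_A+Ks\,(1_{H\cup F}+\nu).\tag{A9}$$
Take expectations and average over $A$. □

When $s$ is much smaller than $B$, the term $Be^{-h}$ is too large for Theorem 1. We remove it by showing that, in the homogeneous model, recovery wastes no evidence of order $B$. Put
$$a=B/D^1,\qquad b=B/D^0,\qquad \varphi(l,n)=\min\{l(l+1)a/2,\ lnb\}.$$

**Lemma A4.** *Assume homogeneity and $h<B/2$. Suppose the path of a plan for $A$ reaches a state with $r_0$ cleared processes, $n_1$ certified abnormal processes and $n_0$ certified normal processes. Put $l=L-n_1$ and $n=N-n_0$. The values of $\Sigma_A$ at the remaining clearings sum to at least*
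$$(L-r_0)(n_1a+n_0b)+\varphi(l,n)-Kh.$$

**Proof.** Up to an error $Kh$, a certified process contributes $a$ or $b$ to $\Sigma_A$, according to its type. This proves the claim if $l=0$ or $n=0$.

Otherwise, note that while some normal process is uncertified, only certified processes can be cleared. In particular $r_0\le n_1$. Among the clearings numbered $n_1+1,\dots,L$, let $i$ be the number that occur while some normal process is uncertified.

At the $t$-th of these $i$ clearings, at least $t$ further abnormal processes are certified. At each of the other $l-i$ clearings, at least $i$ further abnormal processes and all $n$ further normal ones are certified. Up to $Kh$, the additional contribution is thus at least
$$\psi(i)=\frac{i(i+1)}2a+(l-i)(ia+nb).\tag{A10}$$
This function is strictly concave, so $\psi(i)\ge\min\{\psi(0),\psi(l)\}=\varphi(l,n)$. □

**Lemma A5.** *In the homogeneous model with $h=\min\{\log(2+s),B/2\}$,*
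$$C(\mathrm{PSC}(h))\le W_h+K(1+s\sqrt\alpha).$$

**Proof.** If $s>B$, or if $B$ is below a fixed constant, this follows from Lemma A3. So assume $s\le B$ and $h=\log(2+s)<B/2$.

*Step 1: All planned paths have similar costs.* Lemma A4 at $z=0$ gives $R_A\ge c\varphi(L,N)-Kh$ for every $A$. Consider the two plans that pass through the processes once, raise one chosen type as far as allowed, and leave the other type at level $h$. They give $W_h\le c\varphi(L,N)+K(s+h)$. Since $\pi$ has full support,
$$|R_A-R_{\hat A}|\le K(1+s)\qquad\text{for all }A,\hat A.\tag{A11}$$

*Step 2: Declarations before recovery.* Let $F'$ be the union of $F$ and the event that some $X_m$ reaches $-B/2$. Then $P_A(F')\le Ke^{-B/2}$. In Steps 2 and 3 we work on $H\setminus F'$.

Let $z$ be the vector retained for recovery, with $r_0$ cleared processes. Choose $\hat A$ such that $z$ is consistent with $\hat A$. Up to $z$, the run followed the plan for $\hat A$.

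Write $\Sigma^{(r)}$ for $\sum_jX_j/D_j^A$ at the $r$-th abnormal declaration, so that $R=c\sum_r\Sigma^{(r)}$. For $r\le r_0$, a process with the correct sign has $X_j$ at most its level plus $\Xi$, by (A8). Any other process has $X_j\le0$. So $\Sigma^{(r)}$ is at most $K\Xi$ plus the value of $\Sigma_{\hat A}$ at the $r$-th clearing of the plan for $\hat A$.

*Step 3: Declarations during recovery.* Outside $F'$, all certified processes have the correct sign. At the start of recovery, every uncertified process has $X_j\le h+\Xi$. Indeed, either (A8) applies with $y=h$, or its sign was correct and its move has just failed, in which case $X_j\le0$.

Let $Y$ be the sum of the positive parts of the changes of $X_j$ over trials on non-targets. Such a trial ends no later than the first rise of $X_j$ by $1$. So $E_AY\le KE_A\nu\le K$, by (F3) and (A7). Put $\mathcal E=K(h+\Xi+Y)$.

From the start of recovery through instruction 5 of Algorithm 1,
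$$\sum_jX_j/D_j^A\le n_1a+n_0b+\mathcal E.$$
By the end of that instruction, all $n_1$ certified abnormal processes have been declared. If $l=0$ or $n=0$, the policy has also stopped. Otherwise $r_0\le n_1$, and it remains to bound $\Sigma^{(r)}$ for $r>n_1$.

If $\chi=+1$, at most $r-n_1$ trials have closed an abnormal process by the $r$-th declaration. The other trials on abnormal processes have lowered $X_j$. The uncertified normal processes have $X_j\le h+\Xi+Y$. Thus
$$\Sigma^{(r)}\le n_1a+n_0b+(r-n_1)a+\mathcal E.$$

If $\chi=-1$, the uncertified abnormal processes have $X_j\le h+\Xi+Y$, and all normal processes have $X_j\le B+\Xi$. Thus
$$\Sigma^{(r)}\le n_1a+n_0b+nb+\mathcal E.$$

The choice of $\chi$ selects the smaller total. In every case,
$$\sum_{r>r_0}\Sigma^{(r)}\le(L-r_0)(n_1a+n_0b)+\varphi(l,n)+L\mathcal E.$$
Together with Step 2 and Lemma A4 applied to $\hat A$, this gives $R\le R_{\hat A}+K(h+\Xi+Y)$ on $H\setminus F'$.

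*Step 4: Averaging.* Use (A11) on $H\setminus F'$, and (A9) elsewhere. This gives
$$R\le R_A+K(\Xi+Y)+K(1+s)1_H+KB\,1_{F'}.$$
Since $e^{-h}=1/(2+s)$, we obtain $E_AR\le R_A+K$. By (A7) and (A9), also $E_A\Lambda\le\Lambda_A+K$. □

### Appendix A.3. Optimality of the PSC Policy

Theorem 1 follows from Lemmas A2, A3 and A5.

For Theorem 2, view an optimal plan for $h$ as a causal schedule. Lemma A1, applied on the grid for $h'$ with $u=0$ and $u'=h'-h$, gives
$$W_{h'}\le W_h+K(h'-h)\le W_h+K\log\Big(1+\frac B{2+s}\Big).$$
Also $(B+s)e^{-h'}\le K(1+s\sqrt\alpha)$. Lemmas A2 and A3 now give the stated inequalities.

Finally, (3) implies $W_h\ge\varepsilon B$. It also shows that a plan must visit all abnormal processes or all normal ones. If $M\ge3$, then with positive probability the first process belongs to a type with at least two members, and a switch is needed. Hence $W_h\ge\varepsilon(B+s)$. The error terms are $o(B+s)$ uniformly in $s$, which proves the last assertion. □

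### Appendix A.4. The Expansions and the Comparison with DMSC

**Proof of Corollary 2.** Here $h=\log B+O(1)$, and Theorem 2 gives $C^*=W_h+O(1)$. The value $W_h$ is the minimum of the finitely many numbers $(\beta+\sigma\theta)B+\eta h$. For large $B$ it equals $v(\theta)B+\kappa(\theta)h$. The function $v$ is a minimum of finitely many affine functions. □

**Proof of Corollary 1.** There are finitely many plans. So there are constants $s_0$ and $\theta_0$ such that, for $s_0\le s\le\theta_0B$, an optimal plan minimizes $(\beta,\sigma,\eta)$ lexicographically. For $s\le s_0$, the terms $\sigma s+\eta h$ are bounded and only $\beta$ matters. By Theorem 1, it suffices to find this lexicographic minimum. Take $c=1$.

List the types in order of first visit, completing the order arbitrarily. For any plan, this list is uniformly distributed. Let $I_r$ be the position of the $r$-th abnormal process. Let $J$ count the abnormal processes after the last normal one, and $J'$ the normal processes after the last abnormal one. By symmetry,
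$$EI_r=\frac{r(M+1)}{L+1},\qquad EJ=\frac L{N+1},\qquad EJ'=\frac N{L+1},$$
$$P(J\ge1)=\frac LM,\qquad E\binom J2=\frac{L(L-1)}{(N+1)(N+2)}.$$

*Case I.* By the strict concavity in (A10), $\beta$ is minimal precisely when, at the $r$-th clearing, exactly $r$ abnormal processes and no normal processes are certified, for every $r$ and $A$. That clearing requires at least $I_r-1$ switches. Hence
$$\sigma\ge\sum_r(EI_r-1)=\frac{L(M-1)}2.$$
Equality holds exactly when no process is revisited and each abnormal process is cleared on its first visit.

In such a plan, the $I_r-r$ normal processes visited before the $r$-th clearing have level $h$. The last $J$ abnormal processes stop at $B-h$, and the others stop at $B$. So
$$\eta=\frac1{D^0}\sum_rE(I_r-r)-\frac1{D^1}E\frac{J(J+1)}2=\frac{LN}{2D^0}-\frac{L(M+1)}{(N+1)(N+2)D^1}.$$

*Case II.* Now $\beta$ is minimal precisely when, at every clearing, all normal processes and no abnormal processes are certified. Each clearing requires at least $M-J-1$ switches. Hence
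$$\sigma\ge L(M-1-EJ)=\frac{L(MN-1)}{N+1}.$$
Equality holds exactly when no process is revisited and all clearings occur during the first visit to the last normal process.

In such a plan, the $L-J$ visited abnormal processes have level $h$. A normal process visited while some abnormal process is unvisited must reach $B$, because that abnormal process may never be visited. The other $J'$ normal processes need only reach $B-h$. If $J\ge1$, the $L-J$ visited abnormal processes are already cleared when the last normal process reaches $B-h$. Therefore the least $\eta$ is
$$\eta=\frac{L(L-EJ)}{D^1}-\frac{L\,EJ'+E[(L-J)1_{\{J\ge1\}}]}{D^0}.$$
Substituting the values above gives the stated coefficient. □

**Proof of Proposition 1.** An error of DMSC requires some $X_m$ to reach $-\log((1-\alpha)/\alpha)$. By (F1), DMSC therefore satisfies (A1).

If DMSC follows the largest statistic, it leaves its first process after one observation whenever $g<f$ at that observation. These one-observation records have mass $\int_{\{g<f\}}g>0$ under $Q^0\wedge Q^1$. If it follows the smallest statistic, the corresponding mass is $\int_{\{g>f\}}f>0$.

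The first visit is informative, so $p$ in (A6) is bounded below by a positive constant. Combining (A6) with the upper bound in Theorem 1 proves the inequality. When $s=\theta B$ we have $C^*=O(B)$, which gives the assertion about the ratio. □
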